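# Merging Monotonicity versus Proportionality in Approval-based Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a proportional budgeting method can guarantee that funded items with the same supporters remain funded when they are merged. We consider methods that return a single budget, and measure satisfaction by cost. We show that the answer is no for extended justified representation (EJR), and for its approximation within any factor above 7/8. It is yes for the factor 1/2, for EJR up to one approved item, and for proportional justified representation (PJR). For PJR up to any item, we give a polynomial-time method that also satisfies Discount and Strong Splitting Monotonicity.

## 1 Introduction

In participatory budgeting, residents propose items and then vote on which of them the city should fund. How work is divided into items is often arbitrary: the repair of a street may be one proposal or one proposal per block, and officials may combine similar proposals before the vote. Faliszewski and Talmon [6] introduced axioms that protect proposers from such choices. One of them, *Merging Monotonicity*, says that if several funded items have the same supporters, then a single item replacing them is funded too.

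Much of the later work on budgeting concerns proportionality, in particular *extended justified representation* (EJR), which can be satisfied in every scenario [10, 3]. The monotonicity axioms have been checked for individual proportional methods. Here we ask whether proportionality itself conflicts with Merging Monotonicity. When satisfaction is measured by cost, there is a reason to expect no conflict: merging funded items changes nobody's satisfaction, and it turns an EJR budget into an EJR budget.

Our results are for methods that return a single budget and, unless stated otherwise, for cost satisfaction. They are:

1. No method satisfies both EJR and Merging Monotonicity, even if EJR is relaxed by a factor above 7/8 (Theorem 1). For exact EJR, this extends to every satisfaction function that sums a positive subadditive function of the item costs.
2. One method, which takes exponential time, satisfies Merging and Splitting Monotonicity, EJR up to one approved item, and EJR up to a factor of 1/2 (Theorem 2). Another satisfies the same two axioms and exact PJR.
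3. A polynomial-time method satisfies Merging, Strong Splitting, and Discount Monotonicity, together with PJR up to any item. Up to one item, it also gives each cohesive group half of its claim on average (Theorem 3).

Our methods may leave money unspent, and we show that this is unavoidable. We do not settle the relaxations of EJR in which the extra item must come from the set that the group claims (see Section 5).

### 1.1 Related Work

EJR and PJR come from committee elections [1, 13]. They were carried over to budgeting by Aziz et al. [2] and Peters et al. [10]. We use the definitions of Brill et al. [3], which are stated through satisfaction functions.

The axioms of [6] have been studied for cumulative ballots [15] and for egalitarian methods [16]. Rey et al. [12] tabulate which standard methods satisfy them. Closest to our work, Flanigan et al. [8] show that two greedy rules, which are not proportional, satisfy Discount and Strong Splitting Monotonicity. They also show that the Method of Equal Shares and Phragmén's sequential rule satisfy the former axiom and fail the latter. These results concern particular methods, whereas Theorem 1 concerns all methods. We know of no earlier published method that is proportional and satisfies all three axioms of Theorem 3.

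Faliszewski et al. [5] study a different kind of merging, in which *unfunded* items pool their supporters in order to win.

## 2 Budgeting Methods

### 2.1 Budgeting Scenarios

A *scenario* $E=(A,V,c,\ell)$ consists of a list $A$ of items, a set $V$ of $n$ voters, positive integer costs $c(a)$, and a positive integer limit $\ell$. Each voter $v$ approves a set $A_v\subseteq A$. A *budgeting method* $\mathcal R$ returns one set $B=\mathcal R(E)\subseteq A$ with $c(B)\le\ell$. We write $B_v=A_v\cap B$ and $B_S=\bigcup_{v\in S}B_v$. The *share* of a group $S\subseteq V$ is $s(S)=\ell|S|/n$.

Let $N(a)$ be the set of voters who approve $a$. Items with the same supporters form a *class*. We identify a class with its set $K\subseteq V$ of supporters and write $A(K)$ for its items. Our methods ignore items that nobody approves. They break ties between classes, or between groups, by a fixed order on the subsets of $V$.

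### 2.2 Budgeting Axioms

To *merge* a nonempty set $A'$ of items from one class is to replace it by a single item of that class, of cost $c(A')$. As in [5], the new item takes the list position of its earliest part. To *split* an item is to replace it, at its position, by consecutive items of the same class and the same total cost.

**Definition 1** (Monotonicity axioms [6]). A method satisfies:

- *Merging Monotonicity* if an item obtained by merging funded items is funded;
- *Splitting Monotonicity* if, after a funded item is split, at least one part is funded;
- *Strong Splitting Monotonicity* if, after a funded item is split, all parts are funded;
- *Discount Monotonicity* if a funded item of cost at least 2 stays funded when its cost drops by 1;
- *Budget Monotonicity* if no unfunded item ever fits into the unspent money.

### 2.3 Proportionality

A nonempty group $S$ is *$T$-cohesive* if all its members approve all items of $T$ and $c(T)\le s(S)$.

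**Definition 2** (Proportionality). Each property below requires its condition for every $T\subseteq A$ and every $T$-cohesive group $S$.

- *EJR:* some $v\in S$ has $c(B_v)\ge c(T)$.
- *$\alpha$-EJR:* some $v\in S$ has $c(B_v)\ge\alpha\, c(T)$.
- *EJR-1:* some $v\in S$ has $c(B_v)\ge c(T)$, or has $c(B_v)+c(a)>c(T)$ for some $a\in A_v\setminus B$.
- *PJR:* $c(B_S)\ge c(T)$.
- *PJR-x:* $c(B_S)+c(a)>c(T)$ for every $a\in T\setminus B$.

For a general satisfaction function $f$, *$f$-EJR* requires some $v\in S$ with $f(A_v,B)\ge f(A_v,T)$. A method has one of these properties if all its budgets do.

**Remark 1.** Our EJR-1 is that of Brill et al. [3, Definition 3.5]. The same name is also used for a stronger property, in which $a$ must belong to $T$.

Table 1 summarizes which combinations are possible.

| Merging and: | nothing else | Splitting | Strong Splitting | Discount |
|---|:-:|:-:|:-:|:-:|
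| $\alpha$-EJR, $\alpha>7/8$ | ✗ | ✗ | ✗ | ✗ |
| $1/2$-EJR | ✓ | ✓ | ✗ | ✗ |
| PJR | ✓ | ✓ | ✗ | ✗ |
| EJR-1 | ✓ | ✓ | ✓ | open |
| PJR-x | ✓ | ✓ | ✓ | ✓ |

*Table 1: Existence of proportional methods that satisfy Merging Monotonicity. One method achieves the whole last row.*

### 2.4 Selecting Items

We use two ways of selecting items. For the first, call a set $X$ *better* than a set $X'$ if $c(X)>c(X')$, or if their costs are equal and the earliest item of their symmetric difference lies in $X$. This is a linear order.

Suppose that $E'$ arises from $E$ by merging $A'$ into $a$. The *expansion* of a set of items of $E'$ is obtained by replacing $a$, if present, by $A'$.

**Observation 1.** *Let $\mathcal F$ and $\mathcal F'$ be nonempty families of item sets in $E$ and $E'$, such that a set is in $\mathcal F'$ exactly when its expansion is in $\mathcal F$. If the best set of $\mathcal F$ contains $A'$, then the best set of $\mathcal F'$ contains $a$. If the best set of $\mathcal F'$ contains $a$, then the best set of $\mathcal F$ meets $A'$.*

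*Proof.* Expansion preserves costs. Since $a$ has the position of its earliest part, expansion also preserves the order. So if the best set of $\mathcal F$ contains all or none of $A'$, it is the expansion of the best set of $\mathcal F'$. Both claims follow. ∎

The second way is *first fit with limit $\lambda$*. It scans the items of a class in list order and takes each item that keeps the total cost at most $\lambda$.

**Observation 2.** *If first fit spends $x$, then each rejected item $a$ has $x+c(a)>\lambda$. For a fixed limit, first fit satisfies Merging, Strong Splitting, and Discount Monotonicity.*

*Proof.* The first claim is immediate. For the second, let $A'$ be the set of taken items that is modified. The items before the earliest member of $A'$ are treated as before; say that $z$ is spent on them. The original run shows that $z+c(A')\le\lambda$. The new items come next and cost at most $c(A')$ in total, so all of them are taken. ∎

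## 3 Merging and Extended Justified Representation

We begin with the negative result.

**Theorem 1.** *For $\alpha>7/8$, no budgeting method satisfies $\alpha$-EJR and Merging Monotonicity. In particular, no method satisfies EJR and Merging Monotonicity. This holds even for scenarios with three distinct ballots and at most five items, and for merging two items.*

*Proof.* Intuitively, we find two items that cannot both be funded, although each must be funded in full once it is split.

Formally, let $E$ have limit 14 and the following 14 voters, so that the share of a group equals its size.

| | $d$ (cost 7) | $e$ (cost 6) | $a$ (cost 4) | $b$ (cost 7) |
|---|:-:|:-:|:-:|:-:|
| $V_1$ (7 voters) | ✓ | ✓ | ✓ | |
| $V_2$ (1 voter) | | ✓ | ✓ | ✓ |
| $V_3$ (6 voters) | | | ✓ | ✓ |

Suppose that $\mathcal R$ satisfies both properties. We only use sets $T$ with $c(T)\le 8$, and for these $\alpha\,c(T)>c(T)-1$. Satisfactions are integers, so each such $T$-cohesive group has a member with satisfaction at least $c(T)$. In all three scenarios below $V_1$ is $\{d\}$-cohesive, and so:

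$$\text{at least 7 is spent on items that } V_1 \text{ approves.}\tag{1}$$

**Splitting $a$.** Let $E_a$ arise from $E$ by splitting $a$ into $a_1,a_2$, each of cost 2, and let $B=\mathcal R(E_a)$.

Suppose that $b\in B$. By (1), exactly 7 is spent on $\{d,e,a_1,a_2\}$. Among these items only $d$ has odd cost, so $B=\{b,d\}$, and every voter has satisfaction 7. But $V_1\cup V_2$ is $\{e,a_1\}$-cohesive and this set costs 8, a contradiction.

Hence $b\notin B$. The group $V_3$ is $\{a_1,a_2\}$-cohesive and approves only $a_1$, $a_2$, and $b$. So $a_1,a_2\in B$, and Merging Monotonicity gives $a\in\mathcal R(E)$.

**Splitting $b$.** Let $E_b$ arise from $E$ by splitting $b$ into $b_1$ of cost 6 and $b_2$ of cost 1, and let $B=\mathcal R(E_b)$.

The group $V_3$ is $\{b_1\}$-cohesive, and the other items that it approves cost 5 in total. So $b_1\in B$, which leaves 8. The only subset of $\{d,e,a\}$ of cost 7 or 8 is $\{d\}$, so (1) gives $d\in B$ and $e,a\notin B$.

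The group $V_2\cup V_3$ is $\{b_1,b_2\}$-cohesive, and without $b_2$ all its members would have satisfaction 6. So $b_2\in B$, and Merging Monotonicity gives $b\in\mathcal R(E)$.

**The scenario $E$.** The items $a$ and $b$ cost 11 together, so neither $d$ nor $e$ is funded. Then only 4 is spent on items that $V_1$ approves, contradicting (1). ∎

**Remark 2.** These preferences are Euclidean in one dimension. Place $d,e,a,b$ at $1,2,3,4$, place $V_1,V_2,V_3$ at $2,3,4$, and let each voter approve the items within distance 1.

**Remark 3.** It matters that a method has to decide. If all EJR budgets are declared tied, then merging items of a winning budget always gives a winning budget. Theorem 1 shows that no tie-breaking preserves this. Random tie-breaking does not help either: the parts of the split item are funded with probability 1 in $E_a$ and in $E_b$, while in $E$ one of $a,b$ is funded with probability at most $1/2$.

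Next we consider other satisfaction functions.

**Corollary 1.** *Let $f(A_v,B)=\sum_{a\in B_v}h(c(a))$, where $h$ is positive and $h(x+y)\le h(x)+h(y)$ for all positive integers $x,y$. No method satisfies $f$-EJR and Merging Monotonicity.*

*Proof.* If equality always holds, then $h$ is linear and Theorem 1 applies. Otherwise, choose $x,y$ with $h(x+y)<h(x)+h(y)$. Take one voter who approves two items of cost $x+y$ each, and let $\ell=x+y$. If either item is split into parts of costs $x$ and $y$, then $f$-EJR requires both parts to be funded. By Merging Monotonicity both original items are funded, which exceeds the limit. ∎

This covers two of the three satisfaction functions of [6], namely $|B_v|$ and $c(B_v)$. For the third, the indicator of $B_v\neq\emptyset$, there is no conflict. Keep funding items whose cost is at most the share of their still unrepresented supporters. Each voter's share is used at most once, and the result satisfies $f$-EJR. No two funded items are in the same class, so Merging Monotonicity holds trivially.

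### 3.1 Coping with the Impossibility

The Greedy Cohesive Rule [10] achieves EJR by repeatedly serving the group with the largest claim and removing its members. We follow this pattern, but a served group gives *grants* to classes, as if they were divisible. (Lu et al. [9] use a greedy procedure of this kind for divisible goods.) Items are selected only at the end.

The difficulty is that a grant may be too small to buy anything. The method must therefore look at individual costs, without noticing how the items that it eventually funds are divided. The weights below are designed for this.

**The Grant method.** Maintain a set $U$ of active voters, initially $V$, and a grant $g_K$ for each class, initially 0. While $U\ne\emptyset$, perform the following round.

1. For each class $K$, let $t_K=s(K\cap U)$. Call $K$ *open* if $g_K<t_K$, and *closed* otherwise.
2. If $K$ is open, its *weight* $w_K$ is the total cost of those items of $A(K)$ that each cost at most $t_K$. If $K$ is closed, $w_K$ is the largest cost of a subset of $A(K)$ that costs at most $g_K$.
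3. The *demand* of a nonempty group $S\subseteq U$ is $\min\{s(S),\sum_{K\supseteq S}w_K\}$. Choose a group $S^*$ with the largest demand, and call this demand $D$.
4. Go through the classes $K\supseteq S^*$ by nonincreasing weight. Give each a portion $p_K$, equal to the smaller of $w_K$ and what remains of $D$. Replace $g_K$ by $\max\{g_K,p_K\}$.
5. Remove $S^*$ from $U$.

Let $g_K^*$ be the final grants. In each class $K$, fund the best subset of $A(K)$ among those of cost at most $g^*_K$.

**Example 1.** Consider $E_b$ from the proof of Theorem 1. The first round serves $V_1\cup V_2$, whose demand is 8. It grants 6 to the class of $e$ and 2 to the class of $a$. The second round serves $V_3$ and grants 6 to the class of $b_1,b_2$. The budget is $\{e,b_1\}$, and the voters of $V_1$ have satisfaction 6 against a claim of 7.

**Theorem 2.** *The Grant method respects the limit and satisfies Merging and Splitting Monotonicity. Every $T$-cohesive group contains a voter $v$ such that either $c(B_v)\ge c(T)$, or some $a\in A_v\setminus B$ has*

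$$c(a)\le c(B_v)\quad\text{and}\quad c(B_v)+c(a)>c(T).$$

*In particular, the method satisfies both EJR-1 and $1/2$-EJR.*

*Proof.* The portions of a round sum to $D\le s(S^*)$, and the served groups are disjoint. Hence the final grants sum to at most $\ell$.

Every portion satisfies $p_K\le D\le s(S^*)\le t_K$, and $t_K$ never increases. This gives two facts:

- **(i)** A closed class stays closed, and its grant never changes again.
- **(ii)** In every round in which $K$ is open, $g_K^*\le t_K$.

**Monotonicity.** Let $E'$ arise from $E$ by merging funded items of a class $K$, or by splitting one funded item of $K$. Let $g_K^*$ refer to the run on $E$. Every item that is removed or created costs at most $g_K^*$.

Suppose that the runs on $E$ and $E'$ begin a round with the same active voters and the same grants, and that $K$ is open. By (ii), each removed or created item costs at most $t_K$. The removed and the created items have the same total cost, so $w_K$ is the same in both runs. All other weights are also the same, so the two rounds are identical.

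By induction, the runs agree until $K$ is closed or the procedure ends. By (i), $K$ then has the same final grant in both. Now apply Observation 1 to the subsets of this class that cost at most $g_K^*$. Its first claim gives Merging Monotonicity. Its second claim gives Splitting Monotonicity, since merging the parts undoes a split.

**Demands cover claims.** Let $S$ be $T$-cohesive, and consider the first round in which some $v\in S$ belongs to $S^*$. All quantities below refer to this round, at whose start $S\subseteq U$.

For each class $K\supseteq S$ we have $c(T\cap A(K))\le s(S)\le t_K$. If $K$ is open, then every item of $T\cap A(K)$ is counted in $w_K$. If $K$ is closed, then $T\cap A(K)$ costs at most $g_K$. In both cases $w_K\ge c(T\cap A(K))$. Every item of $T$ lies in such a class, so the demand of $S$ is at least $c(T)$. Thus $D\ge c(T)$.

**The satisfaction of $v$.** Let $x_K=c(B\cap A(K))$. The voter $v$ approves all items of every class $K\supseteq S^*$. If such a class has $p_K=w_K$, then $x_K\ge p_K$, because $w_K$ is the cost of a subset of $A(K)$ and $w_K\le g_K^*$.

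At most one class $J$ has $0<p_J<w_J$. If there is none, or if $x_J\ge p_J$, then $c(B_v)\ge D\ge c(T)$ and we are done.

So assume that $x_J<p_J<w_J$. Then $J$ is open, since otherwise (i) would give $x_J=w_J$. As $w_J>x_J$, some item $a\in A(J)$ with $c(a)\le t_J$ is unfunded. The funded subset of $A(J)$ has maximum cost, so $x_J+c(a)>g_J^*\ge p_J$. Therefore

$$c(B_v)+c(a)\ \ge\ (D-p_J)+x_J+c(a)\ >\ D\ \ge\ c(T).$$

It remains to show that $c(a)\le c(B_v)$.

- Suppose that some class $K$ precedes $J$ in Step 4. Then $p_K=w_K$, and so $c(a)\le w_J\le w_K\le x_K\le c(B_v)$.
- Suppose that $J$ comes first. Then $D=p_J<w_J$. The group $J\cap U$ has demand at least $\min\{t_J,w_J\}$ and at most $D$, so $t_J\le D$. Hence $c(a)\le D\le g_J^*$. The set $\{a\}$ could therefore have been selected for $J$, which gives $c(a)\le x_J\le c(B_v)$.

Finally, the two inequalities in the statement imply $2c(B_v)>c(T)$. ∎

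If we give up the factor $1/2$, a simpler variant satisfies the strong form of the splitting axiom.

**Proposition 1.** *Some method satisfies EJR-1, Merging Monotonicity, and Strong Splitting Monotonicity.*

*Proof.* Run the Grant method with $w_K=c(A(K))$ in all rounds, and select items by first fit with limit $g_K^*$. As before, the limit $\ell$ is respected. Merging and splitting change no weight, and hence no grant. So both axioms follow from Observation 2.

For a $T$-cohesive group, take $v$ and its round as in the previous proof. Again $D\ge c(T)$. Each class with $p_K=w_K$ is funded entirely. So either $c(B_v)\ge D$, or the one class $J$ with $0<p_J<w_J$ has $x_J<p_J$. In the latter case first fit rejected some $a\in A(J)$. Then $x_J+c(a)>g^*_J\ge p_J$, and so $c(B_v)+c(a)>D$. ∎

For PJR no relaxation is needed. Call a budget *affordable* if its items can be paid for by the voters, with each voter paying at most $\ell/n$ in total and only for items that she approves. Such payments, and their connection with PJR, come from the notion of priceability [11].

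**Proposition 2.** *The method that returns the best affordable budget satisfies PJR, Merging Monotonicity, and Splitting Monotonicity.*

*Proof.* An affordable budget respects the limit. A set is affordable exactly when its expansion is, because payments within a class can be added up or divided in proportion to cost. So both axioms follow from Observation 1.

Suppose that $S$ is $T$-cohesive and $c(B_S)<c(T)$. The members of $S$ pay nothing for $B\setminus B_S$, and this set is disjoint from $T$. They can share the cost of $T$ equally, so $(B\setminus B_S)\cup T$ is affordable. It costs more than $B$, a contradiction. ∎

## 4 Further Budgeting Axioms

We now ask for Discount and Strong Splitting Monotonicity as well. Each of these already rules out multiplicative guarantees. The first half of the next argument adapts an example from [6].

**Observation 3.** *For $\alpha>0$, no method satisfying $\alpha$-EJR satisfies Discount Monotonicity or Strong Splitting Monotonicity. The same holds for PJR.*

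*Proof.* Take one voter who approves everything, so that PJR coincides with EJR. Let $\ell>\max\{1,1/\alpha\}$. If there are two items, of costs 1 and $\ell$, then exactly the expensive one must be funded.

Given two items of cost $\ell$, one is funded. Under Discount Monotonicity it stays funded as its cost drops to 1, a contradiction.

The cost list $(1,\ell-1,1)$ arises from both $(1,\ell)$ and $(\ell,1)$ by splitting the funded item. Under Strong Splitting Monotonicity all three items are funded, which exceeds the limit. ∎

We therefore turn to guarantees that hold up to one item. The next method chooses a class by its supporters' remaining money, as the Eneström–Phragmén method chooses candidates [4]. It divides payments as in the Method of Equal Shares [11, 10]. Like a seller in a posted-price mechanism, each class receives a single offer that does not depend on its own costs.

**The Richest Class method.** Each voter starts with a balance $\beta_v=\ell/n$. While some class is unprocessed, perform the following round.

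1. Choose an unprocessed class $K$ that maximizes $\lambda=\sum_{v\in K}\beta_v$.
2. Fund the items that first fit with limit $\lambda$ takes from $A(K)$. Let $x$ be their cost.
3. Charge each $v\in K$ the amount $\min\{\beta_v,r\}$, where $r\ge0$ is the least value for which these charges sum to $x$. Mark $K$ as processed.

**Theorem 3.** *The Richest Class method runs in polynomial time and satisfies Merging, Strong Splitting, and Discount Monotonicity. For every unfunded item $a$ and every nonempty $S\subseteq N(a)$,*

$$c(B_S)+c(a)>s(S)\qquad\text{and}\qquad \frac1{|S|}\sum_{v\in S}c(B_v)>\frac{s(S)^2-c(a)^2}{2\,s(S)}.\tag{2}$$

*In particular, it satisfies PJR-x, and the average satisfaction of a $T$-cohesive group exceeds $(c(T)-c(a))/2$ for every $a\in T\setminus B$.*

*Proof.* Balances stay nonnegative, so the limit is respected. There are at most $|A|$ rounds. In each, $r$ is obtained by subtracting some balances from $x$ and dividing by a positive integer that is at most $n$. So the common denominator of the balances grows by a factor of at most $n$ per round, and the running time is polynomial.

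Until a class is chosen, the run does not depend on its items. Modifying them thus leaves its limit $\lambda$ unchanged, and the three axioms follow from Observation 2.

Now fix $a$ and $S$, and suppose that the class $N(a)$ is processed in round $k$. Let $M_j$ be the total balance of $S$ after round $j$, so $M_0=s(S)$. By Observation 2, the voters of $N(a)$ hold less than $c(a)$ after round $k$. Hence $M_k<c(a)$. The members of $S$ pay only for items of $B_S$, so $c(B_S)\ge M_0-M_k$. This is the first part of (2).

For the second part, consider a round $j\le k$, with class $K$, limit $\lambda$, and spending $x$. The total satisfaction of $S$ grows in this round by $\Delta_j=x\,|S\cap K|$. The class $N(a)$ is unprocessed at the start of the round, so $\lambda\ge M_{j-1}$.

Suppose that $x>0$, and let $r'=(\ell/n)(x/\lambda)$. Each $v\in K$ has $\min\{\beta_v,r'\}\ge\beta_v x/\lambda$, and the right-hand sides sum to $x$. Hence $r\le r'$, and so $M_{j-1}-M_j\le r'|S\cap K|$. It follows that

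$$\frac{\ell}{n}\,\Delta_j\ \ge\ \lambda\,(M_{j-1}-M_j)\ \ge\ M_{j-1}(M_{j-1}-M_j)\ \ge\ \frac{M_{j-1}^2-M_j^2}{2}.$$

This also holds if $x=0$. Summing over $j\le k$ gives

$$\frac{\ell}{n}\sum_{v\in S}c(B_v)\ \ge\ \frac{M_0^2-M_k^2}{2}\ >\ \frac{s(S)^2-c(a)^2}{2}.$$

Dividing by $s(S)=\ell|S|/n$ completes the proof of (2).

If $S$ is $T$-cohesive and $a\in T\setminus B$, then $c(a)\le c(T)\le s(S)$. So the first part of (2) gives PJR-x, and the bound in the second part is at least $(s(S)-c(a))/2\ge(c(T)-c(a))/2$. ∎

**Remark 4.** The factor $1/2$ also appears in the known bounds on average satisfaction under Phragmén's sequential rule [14, 7]. Our use of a quadratic potential follows the spirit of the analysis in [14].

None of our methods satisfies Budget Monotonicity. No way of spending the remaining money can repair this while keeping Merging Monotonicity.

**Observation 4.** *No method satisfies Merging Monotonicity, Budget Monotonicity, and any one of EJR-1, PJR-x, PJR, or $\alpha$-EJR with $\alpha>0$.*

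*Proof.* Let $\ell=2$, and let two voters approve $\{a\}$ and $\{b\}$, respectively, where both items cost 2. Split $a$ into two items of cost 1. Each listed proportionality property requires one of them to be funded. Then $b$ does not fit, and Budget Monotonicity requires both parts to be funded. So $a$ is funded in the original scenario. By symmetry so is $b$, which exceeds the limit. ∎

## 5 Outlook

Under cost satisfaction, Merging Monotonicity separates two proportionality axioms that are each always satisfiable: it is compatible with PJR but not with EJR. Relaxing EJR by one approved item, or by a factor of two, restores compatibility.

The main remaining question is whether Merging Monotonicity is compatible with the version of EJR-1 in which the extra item must belong to $T$, or with EJR up to any item of $T$, which the Method of Equal Shares satisfies [3]. Neither Theorem 1 nor Theorem 2 decides this.

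The best factor $\alpha$ for which $\alpha$-EJR is compatible with Merging Monotonicity lies between $1/2$ and $7/8$, and we do not know its value. It would also be useful to fill the open entry of Table 1, and to obtain the guarantees of Theorem 2 in polynomial time.
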